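# Graph-based Semi-supervised Learning: A Stretched-Exponential Label Barrier for Pointwise Smoothness on the Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Graph-based Pointwise Smoothness (PGP) classifies by solving one linear constraint at each unlabeled point. We determine how many random labels this approach needs on a nearest-neighbor graph that is otherwise easy to learn. The data form a $(d+1)$-dimensional hypercube, one coordinate is the class, and edges across the classes have a fixed relative weight $\lambda\in(0,1]$. As $d\to\infty$, the number of labels needed for any fixed error in $(0,1/2)$ is
$$\exp\big(\Theta(d^{\lambda/(2+\lambda)})\big).$$
The lower bound covers every thresholded solution of the unlabeled constraints, even if an oracle picks the damping factor, the threshold and the values at the labeled points. PGP attains the bound with balanced labels and damping $O(1/d)$, and its expected error through the transition follows an explicit arctangent law. For $\lambda<1$, spectral methods need only two labels on the same graph.

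## 1. Introduction

Semi-supervised learning (SSL) on a graph aims to make a few labels suffice by spreading them over many unlabeled points. Fang, Chang and Lauw (2014) derived such a method, PGP, from the requirement that the label distribution at each point be nearly indistinguishable from that of its neighbors. They bounded the error of estimating the resulting solution, and found PGP most advantageous in experiments with few labels.

An accurately estimated solution need not classify well. Suppose that every data point is observed, the labels are noiseless, and the true labeling is smooth at every point. Two questions remain.

- How many labeled points does PGP need? (Q1)
- Can that number be reduced by better priors, better damping, or a different treatment of the labeled points? (Q2)

**Labels: A superpolynomial requirement.** We answer Q1 on a weighted hypercube whose class coordinate has relative edge weight $\lambda\in(0,1]$. The true labeling is $O(1/d)$-indistinguishable everywhere, and for $\lambda<1$ it is the second eigenvector of the graph. Nevertheless, for every fixed $\lambda$, polynomially many random labels leave PGP asymptotically at chance. On the unweighted cube, it needs $\exp(\Theta(d^{1/3}))$ labels to learn a single coordinate.

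**Improvements: A barrier for the constraints.** We answer Q2 negatively on this graph, up to the constant in the exponent. With too few random labels, no solution of the unlabeled constraints has a level set correlated with the classes. Thus, the barrier also applies to harmonic label propagation, personalized PageRank and Poisson learning.

**Our contributions.** For fixed $\lambda$ and $d\to\infty$, we prove the following.

- A lower bound for all thresholded solutions, on every sufficiently small set of nearly orthogonal labeled points (Proposition 2).
- The asymptotically exact expected error of PGP, for damping $O(1/d)$ and a growing number $e^{o(\sqrt d)}$ of balanced random labels (Proposition 3).
- Matching upper and lower bounds on the order of the logarithm of the label complexity (Proposition 4).

All proofs follow in the supplementary material.

## 2. Problem Setting

We first describe the data (Sect. 2.1), and then the classifiers under study (Sect. 2.2).

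### 2.1. Data Model

**Graph.** Let $\mathcal X=\{\pm1\}\times\{\pm1\}^d$. The point $(y,x)$ has class $y$. It is joined with weight $1$ to the $d$ points obtained by flipping one coordinate of $x$, and with weight $\lambda$ to its *twin* $(-y,x)$. Throughout, $\lambda\in(0,1]$ is fixed and $Q$ is the transition matrix of the random walk.

This is a $k$NN graph with Gaussian weights, as used by Fang et al. Place $(y,x)$ at $(\eta y,x)\in\mathbb R^{d+1}$ with $1\le\eta<\sqrt2$, and take $k=d+1$. Bandwidth $\sigma$ gives $\lambda=\exp(-2(\eta^2-1)/\sigma^2)$.

**Smoothness.** From any point, one step changes the class with probability $\lambda/(d+\lambda)$. Hence the true labeling is $\lambda/(d+\lambda)$-indistinguishable at every point. Moreover, the operator
$$\Lambda=\tfrac{d+\lambda}{2}(I-Q)$$
has eigenvalue $0$ on constants and $\lambda$ on the function $y$. All its other eigenvalues are at least $1$.

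**Labels.** The labeled set is $\mathcal L=\{(y_i,a_i)\}_{i\le\ell}$, and every other point is observed without a label. By *random labels* we mean $\ell/2$ independent uniform points from each class.

### 2.2. Learning Model

All weighted degrees are equal. Hence the constraint of PGP on unlabeled data (Eq. 13 of Fang et al.) takes the form
$$f=(1-\alpha)Qf\quad\text{on }\mathcal X\setminus\mathcal L. \tag{1}$$
For each class $y$, PGP finds the probability vector $\pi_y$ that satisfies Eq. 1, is constant on the points labeled $y$, and vanishes on the other labeled points. It predicts by the sign of $p(+)\pi_+-p(-)\pi_-$, where $p(\pm)$ are the class priors. We keep only Eq. 1.

**DEFINITION 1 (POINTWISE RULE):** A *pointwise rule* consists of $\alpha\in[0,1)$, a function $f:\mathcal X\to\mathbb R$ satisfying Eq. 1, and a threshold $\tau$. It predicts $+1$ where $f>\tau$ and $-1$ elsewhere. Its *error* is the fraction of $\mathcal X$ that it misclassifies. ■

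The values of $f$ on $\mathcal L$ are arbitrary, and all choices may depend on the true labeling. On our graph, the definition includes:

- PGP with any priors, and Gaussian random fields with or without class mass normalization (Zhu et al., 2003);
- local and global consistency (Zhou et al., 2003), PageRank with arbitrary signed weights on the seeds, and partially absorbing walks with uniform absorption (Wu et al., 2012);
- Poisson learning (Calder et al., 2020a);
- any minimizer over $\mathbb R^{\mathcal X}$ of a loss on $\mathcal L$ plus a positive multiple of the quadratic Laplacian energy, with an optional ridge penalty.

## 3. Label Complexity

We write the solutions of Eq. 1 explicitly, bound what any of them can achieve, and then show that PGP meets the bound.

### 3.1. Solving the Constraints

Put $\mu=\alpha(d+\lambda)/(2(1-\alpha))$, so that Eq. 1 says $(\mu+\Lambda)f=0$ off $\mathcal L$. For $z\in\{-d,-d+2,\dots,d\}$, define
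$$K_s(z)=(1+s)^{\frac{d+z}2}(1-s)^{\frac{d-z}2},$$
$$g_\nu(z)=\int_0^1s^{\nu-1}K_s(z)\,ds\quad(\nu>0),\qquad \bar g_\nu(z)=\int_0^1s^{\nu-1}(K_s(z)-1)\,ds\quad(\nu\ge0).$$
Write $z_i=z_i(x)=\langle x,a_i\rangle$.

**PROPOSITION 1 (SOLUTIONS):** Every pointwise rule satisfies $f(y,x)-\tau=A(x)+yB(x)$, where
$$A(x)=b+\sum_iw_i\,\bar g_\mu(z_i),\qquad B(x)=\sum_iw_iy_i\,g_{\mu+\lambda}(z_i). \tag{2}$$
Here $b=\bar f-\tau$, $\bar f$ is the mean of $f$, and the real weights $w_i$ sum to $\mu\bar f$. ■

Twins can therefore receive different predictions only where $|A|\le|B|$. We regard $B$ as the signal and $A$ as the noise.

### 3.2. Lower Bound

**PROPOSITION 2 (BARRIER):** Let $H=H(d)\to\infty$ with $H=o(d^{\lambda/(2+\lambda)})$. Suppose that $\ell\le e^H$ and
$$|\langle a_i,a_j\rangle|\le4\sqrt{dH}\qquad\text{for all }i\ne j. \tag{3}$$
Then every pointwise rule has error $\frac12+o(1)$, uniformly over all such labeled sets and all rules. Random labels with $\ell\le e^H$ satisfy Eq. 3 with probability at least $1-e^{-6H}$. ■

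The weights may depend on all the labeled points, and there may be far more labeled points than dimensions. Hence the terms of $A$ cannot be treated as independent, and we must exclude every possible cancellation among them.

To do so, we move $x$ toward the labeled point whose term is steepest at $x$. For moderate damping, about $\sqrt{d/H}$ steps change that term by much more than $|B|$, while barely changing the sum of the others. The move also preserves volume up to a constant. Moves of different lengths then give many disjoint copies of the set $\{|A|\le|B|\}$, which must therefore be small. For strong damping, we show instead that one term dominates.

### 3.3. Exact Error of PGP

**PROPOSITION 3 (ERROR):** Run PGP with equal priors on random labels, where $\ell\to\infty$, $\log\ell=o(\sqrt d)$ and $0<\alpha=O(1/d)$. Its expected error is
$$\frac12-\frac1\pi\arctan\left(\frac{2\,(2\log\ell)^{1+\lambda/2}}{\pi\,(\mu+\lambda)\,d^{\lambda/2}}\right)+o(1). \tag{4}$$
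■

The arctangent arises because the noise is asymptotically Cauchy. Averaging Cauchy variables does not reduce their spread, so additional labels help only through a power of $\log\ell$. Together, the last two results answer Q1 and Q2.

**PROPOSITION 4 (LABEL COMPLEXITY):** Fix $\lambda\in(0,1]$ and $\epsilon\in(0,\frac12)$. There are constants $c,C>0$ such that the following hold for random labels and large $d$.

(a) If $\ell\le\exp(c\,d^{\lambda/(2+\lambda)})$, then with probability $1-o(1)$ every pointwise rule has error above $\epsilon$.

(b) If $\ell=2\lceil\exp(C\,d^{\lambda/(2+\lambda)})\rceil$, then PGP with $\alpha=1/d$ and equal priors has expected error below $\epsilon$. ■

### 3.4. Discussion: Comparison to Existing Results

First, the error bound of Fang et al. (their Proposition 4) compares the estimated solution with the ideal solution for the same labeled locations. The two coincide in our example. Our results do not contradict that bound. They show that it cannot be strengthened to a classification guarantee with a number of labels polynomial in the dimension.

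Second, harmonic solutions are known to become flat when labels are scarce (Nadler et al., 2009; Calder et al., 2020b). A flat function may still rank the points correctly, and recentering it is the motivation for Poisson learning (Calder et al., 2020a). Proposition 2 allows any recentering, and any reweighting of the labeled points.

Third, the lower bounds of Bengio et al. (2005) for local kernel and graph methods rely on targets that vary in many places. Our target is one coordinate. Mai and Couillet (2018) show that standard graph methods gain little from unlabeled data in high-dimensional Gaussian mixtures, with sample size proportional to dimension. For PageRank on random graphs, Avrachenkov et al. (2018) prove non-concentration when seeds are too few, and Li et al. (2019) show the benefit of giving long walks more weight.

These are the closest results that we know. None gives a superpolynomial label bound for all solutions of Eq. 1 with such a simple target, or a matching exponent.

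Finally, three ingredients are borrowed. The heat kernel of the cube is classical (see Kondor and Lafferty, 2002). The disjoint-copies argument adapts the chain method behind the Sperner and Littlewood–Offord inequalities (Erdős, 1945; Lubell, 1966). The Cauchy limit is akin to the stable limits for sums of random exponentials (Ben Arous et al., 2005).

## 4. Scope of the Barrier

The barrier needs both a restriction on the labeled points and a restriction on the rule. Two elementary examples show this.

**PROPOSITION 5 (ESCAPES):**

(a) If $\mathcal L$ is a pair of twins, then PGP with equal priors has error zero for every $\alpha\in(0,1)$.

(b) Let $\lambda<1$, and let $\mathcal L$ contain any one point of each class. For $t=\log(8d)/(1-\lambda)$, the sign of $e^{-t\Lambda}\sum_iy_i\mathbf 1_{(y_i,a_i)}$ has error zero. ■

Thus, for $\lambda<1$, the graph and two labels already determine the classes. It is Eq. 1 that prevents their recovery from random labels.

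Our bound does not cover methods that abandon Eq. 1. These include measure propagation (Subramanya and Bilmes, 2011), iterated Laplacians (Zhou and Belkin, 2011), and methods that also use the feature vectors directly.

## 5. Conclusion

On the weighted hypercube, pointwise rules need $\exp(\Theta(d^{\lambda/(2+\lambda)}))$ random labels. Suitably damped PGP is optimal among them up to the constant in the exponent. A substantial improvement on this graph must therefore change the unlabeled constraint or choose the labeled points. The results are asymptotic in $d$, and we have not determined whether other weights can improve the constant in Eq. 4.

# Supplementary Material

Constants $c,C$ may change from line to line and may depend on $\lambda$. Arguments of $g_\nu$ always have the parity of $d$.

For a sum $z$ of $d$ independent uniform signs, write $P(t)=\mathbb P(z=t)$ and $\bar P(t)=\mathbb P(z\ge t)$. We use Hoeffding's bound $\bar P(t)\le e^{-t^2/2d}$ for $t\ge0$, and the following consequence of Stirling's formula. If $S_n$ is a sum of $n$ signs, $|u|\le n/2$, and $u$ has the parity of $n$, then
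$$\mathbb P(S_n=u)=\sqrt{\tfrac2{\pi n}}\exp\left(-\tfrac{u^2}{2n}+O\big(\tfrac1n+\tfrac{u^4}{n^3}\big)\right). \tag{5}$$

## A. Proof of Proposition 1

Under $e^{-t\Lambda}$, the coordinates flip independently: $y$ at rate $\lambda/2$, and the others at rate $1/2$. With $s=e^{-t}$, the transition density from $(y_i,a_i)$, relative to the uniform distribution, is
$$(1+yy_is^\lambda)K_s(z_i). \tag{6}$$
The function $h=(\mu+\Lambda)f$ is supported on $\mathcal L$ and has mean $\mu\bar f$. Put $w_i=2^{-(d+1)}h(y_i,a_i)$. Substituting Eq. 6 into
$$f-\bar f=\int_0^\infty e^{-\mu t}\big(e^{-t\Lambda}h-\mu\bar f\big)\,dt$$
gives Eq. 2. ■

## B. Proof of Proposition 2

Put $\rho=\sqrt{H/d}$ and $R=4\sqrt{dH}=4d\rho=4H/\rho$. The hypothesis on $H$ says that
$$H\rho^\lambda\to0,\qquad\text{and hence}\qquad H\rho\to0. \tag{7}$$
The claim about random labels follows from Hoeffding's bound and a union bound.

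From now on $\mathcal L$ is fixed and $x$ is uniform. The event $\Omega=\{|z_i|\le R\text{ for all }i\}$ has probability $1-o(1)$. Discard the indices with $w_i=0$. If none remain, the prediction is constant and the error is $1/2$.

### B.1. Three Lemmas

**LEMMA 1 (KERNEL):** Let $\nu>0$ and $r_\nu=g_{\nu+1}/g_\nu$.

(a) $g_\nu(z+2)-g_\nu(z)=g_{\nu+1}(z)+g_{\nu+1}(z+2)$. The same formula gives the increments of $\bar g_\nu$ for $\nu\ge0$. In particular, $g_\nu$ is strictly increasing and
$$\frac{g_\nu(z+2)}{g_\nu(z)}=\frac{1+r_\nu(z)}{1-r_\nu(z+2)}.$$

(b) $r_\nu(z)\le|z|/d+\sqrt{\nu/d}$, and $g_{\nu+\kappa}\le r_\nu^\kappa g_\nu$ for $0<\kappa\le1$.

(c) For $t\le d-2$,
$$\nu\,\mathbb E[g_\nu(z);\,z\le t]=\tfrac{d-t}4P(t)\big(g_\nu(t+2)-g_\nu(t)\big).$$

(d) Let $|z|\le2R$. If $\nu\ge\lambda$, then $g_\nu(z)\le CR^{1-\lambda}g_{\nu+1-\lambda}(z)$. If $\nu\ge H$, then $r_\nu(z)\ge c\sqrt{\min(\nu,d)/d}$. ■

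*Proof.* (a) Integrate the identity $(1-s)K_s(z+2)=(1+s)K_s(z)$ against $s^{\nu-1}$.

(b) Give $s\in(0,1)$ the probability density proportional to $s^{\nu-1}K_s(z)$. Then $\mathbb Es=r_\nu$ and $\mathbb Es^2=r_\nu r_{\nu+1}$. We have $\partial_s\log K_s=(z-ds)/(1-s^2)$. Integrating the derivative of $s^\nu(1-s^2)K_s$ gives
$$\nu+zr_\nu=(d+\nu+2)\,r_\nu r_{\nu+1}. \tag{8}$$
Since $\mathbb Es^2\ge r_\nu^2$, it follows that $dr_\nu^2\le\nu+|z|r_\nu$. This gives the first claim. The second is Jensen's inequality.

(c) Under the coordinate flips, $z$ increases by $2$ at rate $(d-z)/4$ and decreases by $2$ at rate $(d+z)/4$. This chain is reversible for $P$. As $g_\nu$ is its resolvent density from $d$, the generator maps $g_\nu$ to $\nu g_\nu$ at every $z<d$. Multiply by $P(z)$ and sum over $z\le t$. The sum telescopes.

(d) On $[0,2/R]$ we have $|\log K_s(z)|\le C$. For $\nu\ge\lambda$, the density in (b) thus gives $[0,1/R]$ at most $C$ times the mass of $[1/R,2/R]$. Hence $\mathbb Es^{1-\lambda}\ge cR^{\lambda-1}$, which is the first claim.

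For $H\le\nu\le d$, Eq. 8 and (b) give $\nu\le Cr_\nu\sqrt{\nu d}$. For $\nu>d$, use that $r_\nu$ is nondecreasing in $\nu$, since $g_\nu$ is log-convex in $\nu$ by Hölder's inequality. ■

**LEMMA 2 (OVERLAPS):**

(a) $P(t+2)=(1+O(\rho))P(t)$ for $|t|\le3R$, and $P(t)\le C\rho\bar P(t)$ for $t\le2R$.

(b) For $i\ne j$ and $|u|,|v|\le R$,
$$\mathbb P(z_i=u,z_j=v)\le(2+o(1))P(u)P(v).$$
For each $u$, this probability is nonzero only for $v$ in one residue class modulo $4$. ■

*Proof.* (a) The ratio is $(d-t)/(d+t+2)$. For $|t|\le2R$, the next $\lfloor1/\rho\rfloor$ values therefore have probabilities comparable to $P(t)$. For $t<-2R$, use $\bar P(t)\ge1/2$ and $P(t)\le C/\sqrt d$.

(b) Split the coordinates according to whether $a_i$ and $a_j$ agree. Then $(z_i,z_j)=(U+U',U-U')$, where $U,U'$ are independent sums of $\frac d2(1+O(\rho))$ signs, by Eq. 3. The parity of $U$ fixes $u+v$ modulo $4$. Now apply Eq. 5 to $U$, $U'$ and $z$. The errors in the exponents total $O(H\rho+H^2/d)=o(1)$. ■

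**LEMMA 3 (THRESHOLD):** Fix an integer $M\ge1$. Let $\varphi$ be positive and strictly increasing, and put $V_i(x)=|w_i|\varphi(z_i)$. There is $T>0$ with the following properties, uniformly in $\varphi$ and $w$.

(a) $\sum_i\mathbb P(V_i\ge T)\le3M$.

(b) $\mathbb P(\max_iV_i<T)\le1/M+o(1)$.

(c) Let $e_i$ be the largest $t\in[-R,R]$ with $|w_i|\varphi(t)<T$, when one exists. Then $\sum_i\bar P(e_i)\le7M$. ■

*Proof.* If there are at most $M$ indices, take $T=\min_i|w_i|\varphi(-d)$. Otherwise, let $T$ be the largest number with
$$m:=\sum_i\mathbb P(V_i\ge T)\ge M.$$
Then $\sum_i\mathbb P(V_i>T)<M$. Write $\{V_i\ge T\}=\{z_i\ge t_i\}$ with $t_i$ of the parity of $d$.

If $t_i\le R$, Lemma 2(a) gives $\mathbb P(V_i\ge T)\le2\,\mathbb P(V_i>T)$. The other indices contribute at most $e^{-7H}$ in total. This proves (a). Likewise,
$$\bar P(e_i)\le2\bar P(e_i+2)\le2\,\mathbb P(V_i\ge T)+2e^{-8H},$$
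which proves (c).

For (b), let $N$ count the indices with $z_i\ge t_i$ and $|z_i|\le R$, so that $\mathbb EN=m-o(1)$. Sum Lemma 2(b) over $u$ and over the permitted $v$, using $2P(v)=(1+o(1))(P(v)+P(v+2))$. This shows that distinct $i,j$ are both counted with probability at most $(1+o(1))\bar P(t_i)\bar P(t_j)$. Hence $\operatorname{Var}N\le m+o(1)$, and Chebyshev's inequality gives (b). ■

Call an index *high* at $x$ if $V_i(x)\ge T$, and *low* otherwise. The *leader* at $x$ is the first index maximizing $V_i(x)$, and $V^*$ denotes this maximum.

Let $\mathcal S$ be the set of $x$ whose two twins receive different predictions. Outside $\mathcal S$, exactly one twin is misclassified. So it suffices to prove $\mathbb P(\mathcal S)\to0$ along an arbitrary sequence of labeled sets and rules.

Passing to a subsequence, either $\mu/H$ is bounded or it tends to infinity. In each case we show $\limsup\mathbb P(\mathcal S)\le C/M$ for every fixed $M$, with $C$ independent of $M$.

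### B.2. Moderate Damping

Assume $\mu\le C_0H$, and let constants depend on $C_0$. Apply Lemma 3 with $\varphi=g_{\mu+1}$. By Lemma 1(a,b), for $|z|\le2R$ and $0<\nu\le\mu+2$,
$$r_\nu(z)\le C\rho,\qquad g_\nu(z+2)=(1+O(\rho))\,g_\nu(z). \tag{9}$$

**Step 1: The signal is small.** Let $\kappa\in\{\lambda,1\}$ and $|e|\le R$. Lemma 1(a–c), Lemma 2(a) and Eq. 9 give
$$\mathbb E[g_{\mu+\kappa}(z);\,z\le e]\le Cd\rho\,\bar P(e)\,g_{\mu+1+\kappa}(e)\le CH\rho^{\kappa-1}\bar P(e)\varphi(e).$$
By Lemma 3(c), it follows that
$$\mathbb E\Big[\mathbf 1_\Omega\sum_{i\text{ low}}|w_i|\,g_{\mu+\kappa}(z_i)\Big]\le CMH\rho^{\kappa-1}T.$$
For a high index on $\Omega$, Lemma 1(d) gives
$$|w_i|\,g_{\mu+\lambda}(z_i)\le CR^{1-\lambda}V_i\le CH\rho^{\lambda-1}V^*.$$
By Lemma 3(a), there are at most $M^2$ high indices except with probability $3/M$. Markov's inequality and Lemma 3(b) now yield a set $\mathcal G\subseteq\Omega$, of probability at least $1-C/M-o(1)$, on which
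$$V^*\ge T,\qquad\sum_iV_i\le CM^2HV^*,\qquad|B|\le CM^2H\rho^{\lambda-1}V^*=o(V^*/\rho). \tag{10}$$
The last equality uses Eq. 7.

**Step 2: Moving toward the leader.** Fix $\delta\in(0,1]$ and put $k=\lfloor\delta/\rho\rfloor$. Take $x\in\mathcal S\cap\mathcal G$ with leader $i$. Choose a uniform $k$-subset $F$ of the $(d-z_i)/2$ coordinates where $x$ differs from $a_i$, and flip them to obtain $x'$.

We claim that with probability $1-o(1)$, uniformly in $x$,
$$c_1k\,V_i(x')\le|A(x')|\le3k\,V_i(x'), \tag{11}$$
where $c_1>0$ does not depend on $\delta$ or $M$.

We have $z_i(x')=z_i(x)+2k$. By Lemma 1(a), the $i$th term of $A$ changes in absolute value by an amount between $2kV_i(x)$ and $2kV_i(x')$. By Eq. 9, $V_i(x)\le V_i(x')\le CV_i(x)$. Also, $|A(x)|\le|B(x)|=o(kV^*)$. It therefore suffices to show that the sum of the other terms changes by $o(kV^*)$ in probability. Below, $V_j$ and $z_j$ are evaluated at $x$.

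For $j\ne i$, the overlap $z_j$ changes by $2\Delta_j$, where $\Delta_j=\sum_{n\in F}a_{in}a_{jn}$ and $|\Delta_j|\le1/\rho$. Lemma 1(a) and Eq. 9 give
$$\bar g_\mu(z_j+2\Delta_j)-\bar g_\mu(z_j)=2\Delta_j\varphi(z_j)+O(\rho\Delta_j^2\varphi(z_j)).$$
Hence the total change is
$$2\sum_{n\in F}a_{in}\mathbf v_n+O\Big(\rho\sum_{j\ne i}V_j\Delta_j^2\Big),\qquad\mathbf v=\sum_{j\ne i}w_j\varphi(z_j)\,a_j. \tag{12}$$

The mean of $a_{in}a_{jn}$ over the eligible coordinates is
$$\frac{\langle a_i,a_j\rangle-z_j}{d-z_i}=O(\rho).$$
Sampling without replacement has variance no larger than sampling with replacement. So $|\mathbb E\Delta_j|\le Ck\rho$ and $\mathbb E\Delta_j^2\le Ck$. Thus, both the mean of the first term in Eq. 12 and the expected size of the second are
$$O\Big(k\rho\sum_jV_j\Big)=O(M^2H\rho\,kV^*)=o(kV^*).$$

The variance of the first term is at most $Ck\|\mathbf v\|^2/d$. By Eqs. 3, 7 and 10,
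$$\|\mathbf v\|^2\le d\,V^*\sum_jV_j+R\Big(\sum_jV_j\Big)^2\le CM^4dH\,(V^*)^2.$$
Since $H/k\to0$, this variance is $o((kV^*)^2)$. Eq. 11 follows.

**Step 3: Disjoint copies.** For $q=1,\dots,M^2$, put $k_q=\lfloor(c_1/4)^q/\rho\rfloor$, where we may assume $c_1\le1$. Define
$$\mathcal I_{i,q}=\{x':V_i(x')\ge T,\ \ c_1k_q\le|A(x')|/V_i(x')\le3k_q\}.$$
For fixed $i$ and large $d$, these are disjoint subsets of $\{V_i\ge T\}$.

Let $\mathcal S_i$ be the part of $\mathcal S\cap\mathcal G$ with leader $i$. By symmetry, the move sends the uniform distribution on $\{z_i=u\}$ to the uniform distribution on $\{z_i=u+2k_q\}$. Step 2 thus gives, for $|u|\le R$,
$$\mathbb P(\mathcal I_{i,q}\mid z_i=u+2k_q)\ge(1-o(1))\,\mathbb P(\mathcal S_i\mid z_i=u).$$
By Lemma 2(a), $P(u+2k_q)\ge cP(u)$. Hence $\mathbb P(\mathcal I_{i,q})\ge c\,\mathbb P(\mathcal S_i)$. Summing over $q$ and $i$,
$$cM^2\,\mathbb P(\mathcal S\cap\mathcal G)\le\sum_i\mathbb P(V_i\ge T)\le3M.$$
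Therefore $\mathbb P(\mathcal S)\le C/M+o(1)$.

### B.3. Strong Damping

Assume $\mu/H\to\infty$, and apply Lemma 3 with $\varphi=g_\mu$. Absorbing a constant into $b$, write
$$f(y,x)-\tau=b+\sum_iw_i\big(g_\mu(z_i)+yy_ig_{\mu+\lambda}(z_i)\big).$$
We have $1-s^\lambda\ge\lambda(1-s)$ and $(1-s)K_s(z)\ge K_s(z-2)$. So on $\Omega$, for both twins,
$$\lambda\varphi(z_i-2)\le g_\mu(z_i)+yy_ig_{\mu+\lambda}(z_i)\le2\varphi(z_i). \tag{13}$$
By Lemma 1(a,d), there is $\omega\to\infty$ with $\omega\rho\le1$ such that
$$\varphi(z+2)\ge(1+\omega\rho)\varphi(z)\qquad(|z|\le2R).$$

**Step 1: The low terms.** By Lemma 2(a), $\varphi(z)P(z)$ grows by a factor of at least $1+\rho$ per step on $[-R,R]$. For $|e|\le R$, summing the geometric series gives
$$\mathbb E[\varphi(z);\,-R\le z\le e]\le C\varphi(e)P(e)/\rho\le C\varphi(e)\bar P(e).$$
Apply Lemma 3 and Markov's inequality. Outside a set of probability $C/M+o(1)$, the event $\Omega$ holds, there are between $1$ and $M^2$ high indices, and the low $V_i$ sum to at most $CM^2T$.

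**Step 2: Near ties are rare.** Let $u=\lceil1/(\rho\sqrt\omega)\rceil+1$. Then $u\rho\to0$ and $(1+\omega\rho)^{u-1}\to\infty$. Say that $i$ is *near* a number $\gamma$ if
$$|w_i|\varphi(z_i-2u)\le\gamma\le|w_i|\varphi(z_i+2u).$$
For fixed $\gamma$, this allows at most $2u+1$ values of $z_i$. Each such value in $[-R,R]$ at which $i$ is high has probability at most $C\rho\,\mathbb P(V_i\ge T)$, by Lemma 2(a).

Hence, within $\Omega$, some high index is near $T$ or $|b|$ with probability $O(u\rho M)$. By Lemma 2(b), some high index is near $V_j$ for another high index $j$ with probability $O(u\rho M^2)$. Both probabilities tend to zero.

**Step 3: One term dominates.** Exclude these events, and let $i$ be the leader. Put $V'=\max(T,\max_{j\ne i}V_j)$. This is either $T$ or a high $V_j$, and it is at most $V_i$. Since $i$ is not near it, $V'<|w_i|\varphi(z_i-2u)$. Consequently,
$$\sum_{j\ne i}V_j\le CM^2V'=o\big(|w_i|\varphi(z_i-2)\big).$$
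Since $i$ is not near $|b|$, either $|b|=o(|w_i|\varphi(z_i-2))$ or $V_i=o(|b|)$. By Eq. 13, $f-\tau$ has the sign of $w_i$ at both twins in the first case, and the sign of $b$ at both twins in the second. Thus $x\notin\mathcal S$, and again $\mathbb P(\mathcal S)\le C/M+o(1)$.

Letting $M\to\infty$ proves Proposition 2. ■

## C. Proof of Proposition 3

Here $\mu$ is bounded, and constants may depend on its bound. Put $\nu=\mu+\lambda$ and $\zeta_*=\sqrt{2\log\ell}$. Write $\zeta=z/\sqrt d$. By assumption, $\zeta_*\to\infty$ and $\zeta_*^4=o(d)$.

**Step 1: The weights of PGP.** The function $f=\pi_+-\pi_-$ has mean zero. So Eq. 2 holds with $b=0$ and $\sum_iw_i=0$. Moreover, $f(y_i,a_i)=y_ic_{y_i}$ for two constants $c_\pm>0$.

With probability $1-o(1)$, the overlaps among the $a_i$ and a uniform test vector $x$ are all at most $4\sqrt{d\log\ell}$ in absolute value. We have $K_s(z)\le e^{z^2/d}$ for all $s$, and $|K_s(z)-1|\le2ds$ for $s\le1/d$. Hence $|\bar g_\mu|$ and $g_\nu$ are $e^{o(d)}$ at all these overlaps. In contrast,
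$$G:=\bar g_\mu(d)+g_\nu(d)\ge c\,(3/2)^d.$$
Evaluating Eq. 2 at the labeled points gives
$$Gw_i=y_ic_{y_i}+O(e^{o(d)}\|w\|_\infty).$$
Since the weights sum to zero and the labels are balanced, $c_+/c_-=1+O(e^{-cd})$. After rescaling $f$, we get $w_i=y_i(1+O(e^{-cd}))$. Thus, up to an additive $O(e^{-cd})$,
$$A=\sum_iy_i\,\bar g_\mu(z_i),\qquad B=\sum_ig_\nu(z_i).$$
This error is negligible on the scales below, which are at least $e^{-o(d)}$. In these two sums, the $z_i$ are independent with law $P$.

**Step 2: Kernel asymptotics.** Let $\kappa$ range over a compact subset of $(0,\infty)$. Uniformly for $|\zeta|\le3\zeta_*$,
$$g_\kappa(z)=(1+o(1))\,d^{-\kappa/2}I_\kappa(\zeta),\qquad I_\kappa(\zeta)=\int_0^\infty v^{\kappa-1}e^{v\zeta-v^2/2}\,dv. \tag{14}$$
Indeed, substitute $s=v/\sqrt d$. For $v\le10\zeta_*$, we have $\log K_s=v\zeta-v^2/2+O(\zeta_*^4/d)$. For larger $v$, we have $\partial_v\log K_s\le\zeta-v$. That range contributes $O(e^{-c\zeta_*^2})$, whereas $I_\kappa(\zeta)\ge c\,\zeta_*^{-\kappa}$.

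Completing the square gives
$$I_\kappa(\zeta)\sim\sqrt{2\pi}\,\zeta^{\kappa-1}e^{\zeta^2/2}\qquad(\zeta\to\infty). \tag{15}$$
By Eq. 5, on the same range $P(z)$ is asymptotic to $2/\sqrt d$ times the standard normal density at $\zeta$. In particular, $\bar P(z)\sim e^{-\zeta^2/2}/(\sqrt{2\pi}\,\zeta)$ when $\zeta\sim\zeta_*$.

**Step 3: The signal concentrates.** With probability $1-O(1/\zeta_*)$, all $z_i$ are at most $\zeta_*\sqrt d$. Truncate the terms of $B$ there.

By Eqs. 14 and 15, the truncated sum has mean asymptotic to $\ell d^{-\nu/2}\zeta_*^\nu/\nu$. Negative $z$ contribute only $O(\ell d^{-\nu/2})$, by monotonicity. Each truncated term is at most $C\ell d^{-\nu/2}\zeta_*^{\nu-1}$, so the variance divided by the squared mean is $O(1/\zeta_*)$. Hence, in probability,
$$B=(1+o(1))\,\ell d^{-\nu/2}\zeta_*^\nu/\nu. \tag{16}$$

**Step 4: The noise is Cauchy.** Let $z_0\in\{0,1\}$ have the parity of $d$, and put
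$$\psi(z)=d^{\mu/2}\big(\bar g_\mu(z)-\bar g_\mu(z_0)\big),\qquad\beta=\ell\,\zeta_*^{\mu-2}.$$
As the labels are balanced, $d^{\mu/2}A=\sum_iy_i\psi(z_i)$.

Sum the increments in Lemma 1(a), using Eqs. 14 and 15 with $\kappa=\mu+1$. This gives
$$\psi(z)\sim\sqrt{2\pi}\,\zeta^{\mu-1}e^{\zeta^2/2}\qquad(\zeta\to\infty,\ \zeta\le3\zeta_*).$$
Since the increments are increasing, also $|\psi(z)|\le C(1+|\zeta|)$ for all $\zeta\le1$. These estimates are uniform as $\mu\to0$.

For fixed $t>0$, the level $\psi=t\beta$ is crossed at $\zeta\sim\zeta_*$, where $\psi\bar P\sim\zeta_*^{\mu-2}$. Integrating against the normal density also bounds the truncated moments. We obtain
$$\ell\,\mathbb P(\psi>t\beta)\to\frac1t,\qquad \ell\,\mathbb E[\psi^2;\,\psi\le t\beta]\le(Ct+o(1))\beta^2,\qquad \mathbb E[|\psi|;\,\psi\le\beta]\le C\zeta_*^{\mu+1}.$$

Fix $\xi\in\mathbb R$ and let $\chi=\mathbb E\exp(\mathrm i\xi\psi/\beta)$. The first and third estimates give $|\chi-1|=O(\zeta_*^3/\ell)$. The first and second give
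$$\ell(\operatorname{Re}\chi-1)\to\int_0^\infty\frac{\cos\xi t-1}{t^2}\,dt=-\frac\pi2|\xi|.$$
The characteristic function of $d^{\mu/2}A/\beta$ is $|\chi|^\ell$, which therefore tends to $e^{-\pi|\xi|/2}$. This is the law of $\pi/2$ times a standard Cauchy variable.

**Step 5: The error.** By Eq. 16, in probability,
$$d^{\mu/2}B/\beta=(1+o(1))\,\frac{\zeta_*^{2+\lambda}}{(\mu+\lambda)\,d^{\lambda/2}}.$$
Apart from ties, the test point is misclassified exactly when $yA<-B$. The Cauchy distribution function is continuous, so convergence to it is uniform. It also changes by $o(1)$, uniformly, when its argument is multiplied by $1+o(1)$. This proves Eq. 4. ■

## D. Proofs of Propositions 4 and 5

**Proposition 4.** (a) Put $H=c\,d^{\lambda/(2+\lambda)}$. We claim that for some $c>0$ and all large $d$, every set with $\ell\le e^H$ satisfying Eq. 3 forces error above $\epsilon$. Otherwise, we could choose counterexamples with $c\to0$, and with $d$ growing fast enough that $H\to\infty$. These would contradict Proposition 2. Random labels satisfy Eq. 3 with probability $1-o(1)$, which proves (a).

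(b) Here $\mu\to1/2$ and $\log\ell=O(d^{1/3})$, so Proposition 3 applies. The argument of the arctangent tends to $2(2C)^{1+\lambda/2}/(\pi(\lambda+1/2))$. Take $C$ large. ■

**Proposition 5.** (a) Let the labeled points be $(+1,a)$ and $(-1,a)$. As in Sect. C, $b=0$ and $w_2=-w_1$. Thus $A=0$ and
$$f(y,x)=2w_1\,y\,g_{\mu+\lambda}(\langle x,a\rangle).$$
Since $f(+1,a)>0$, we have $w_1>0$, and every prediction is correct.

(b) Let $y_1=+1$, $y_2=-1$ and $s=e^{-t}$, so that $s^\lambda=8ds$. By Eq. 6, the score is a positive multiple of
$$K_s(z_1)-K_s(z_2)+ys^\lambda\big(K_s(z_1)+K_s(z_2)\big).$$
We have $|K_s-1|\le2ds\le1/4$. The difference is therefore at most $4ds$ in absolute value, while the coefficient of $y$ is at least $12ds$. Hence the score has sign $y$ everywhere. ■
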